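# The Error of Pair and Higher-Order Approximations in Redundancy-2 Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Gast and Van Houdt introduced mean field, pair and triplet approximations for large queueing systems with redundancy. Their simulations suggest that these are accurate but not asymptotically exact. This leaves open whether tracking larger groups of servers eventually gives an exact model, and how much each enlargement gains.

We study these questions for two i.i.d. exponential replicas per job, under PS, FCFS, LCFS and limited PS. The mean field and pair approximations are levels 1 and 2 of a hierarchy. We prove that the independence assumption behind level $k$ fails in the many-server steady state, for every $k$ and every load $0<\lambda<1$. In light traffic with $n$ servers, every level-$k$ fixed point with finite moments misses the mean queue length by $\gamma_k\lambda^{k+2}+O(\lambda^{k+3}+1/n)$, with an explicit $\gamma_k\neq0$. For the pair approximation the leading error is $\lambda^4/1920$ under PS, $\lambda^4/720$ under FCFS and $\lambda^4/72$ under LCFS. For the PS triplet approximation, at any fixed point near the empty state, it is of order $\lambda^5$ and about 55 times as large as that of level 3.

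## 1 Introduction

In a system with redundancy, a job is replicated on several servers and leaves as soon as one replica completes. For i.i.d. exponential replicas and First-Come-First-Served (FCFS) servers, the mean queue length is known, also in the many-server limit [6, 16]. Work on other disciplines has mostly concerned stability [2].

Gast and Van Houdt [7] approximated the queue length under Processor Sharing (PS), FCFS, Last-Come-First-Served (LCFS) and Limited Processor Sharing (LPS). Their mean field approximation tracks single servers, their pair approximation tracks the two servers of a job, and their triplet approximation for PS tracks three connected servers. Each is closed by an independence assumption. On numerical grounds they expect none to be asymptotically exact, and they suggest quadruplets as a next step.

Closures of this kind are sometimes exact. This happens for SIR epidemics on trees [15] and for stationary gradient diffusions on regular trees [9]. There are also particle systems on fixed graphs whose state at a given time is not a Markov random field [5, 12]. These results do not cover a stationary graph whose edges come and go, and we know of no proof that the pair or triplet approximation of [7] is inexact. **We show that no finite level of refinement is exact, and we determine what each level gains in light traffic.** Throughout, a job has two i.i.d. exponential replicas.

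Our first contribution is an obstruction at every load (Theorem 1). Under each of the four disciplines, the stationary graph of jobs and servers does not converge to a tree that is Markov of any finite order. The proof treats stationarity as a Lyapunov equation and adapts the controllability argument of linear systems theory [10].

Second, we compute the leading error in the mean queue length at every level as $\lambda\to0$ (Theorem 2). Each level gains exactly one power of $\lambda$. Light-traffic expansions are classical [14] and were applied to identical replicas in [2]. Here we isolate the first term at which two expansions differ, at arbitrary order, without computing the terms on which they agree.

Third, we treat the triplet equations of [7], which lie outside the hierarchy because they use an averaging rule at the middle server (Theorem 3). In light traffic this rule causes almost all of their error.

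Theorem 2 applies to all fixed points with finite moments, and Theorem 3 to all fixed points near the empty state. We do not study existence or uniqueness of fixed points.

Section 2 defines the hierarchy and Section 3 proves the obstruction. Section 4 derives an error formula, which Section 5 evaluates for each discipline. Section 6 covers the triplet approximation and Section 7 concludes.

## 2 Model

### 2.1 The dynamic graph model

There are $n$ servers of rate 1. Let $0<\lambda<1$ and put $a=2\lambda$. Each pair of distinct servers receives jobs at rate $a/n$. The two replicas of a job have independent exponential sizes with mean 1, and both leave when one completes. We write $\bar q_n$ for the stationary mean number of replicas in a server.

Under LPS($K$), a server shares its capacity equally among its $K$ oldest replicas, or among all of them if it has fewer. FCFS is the case $K=1$ and PS is the case $K=\infty$. LCFS serves the youngest replica preemptively, and we set $K=1$ for it too.

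Servers are vertices and jobs are edges. As in [7], each server records the arrival order of its edges but forgets the order among the oldest $K$. Graphs, subgraphs and isomorphisms always carry these orders.

For a finite tree $T$, let $|T|$ be its number of edges. The tree with a single server is $\bullet$. Deleting an edge $e$ leaves two trees $T'_e$ and $T''_e$. We call $e$ *last* if its arrival to these trees produces $T$. Every $T\ne\bullet$ has a last edge, since the orders on a tree cannot form a cycle.

### 2.2 Approximations of level $k$

An approximation describes the component of a typical server by a law $\nu$ on rooted trees with finite mean degree $\bar q_\nu$.

Cutting a directed edge $(u,v)$ gives two *half-trees* $A$ and $B$, rooted at $u$ and $v$. Each keeps a *stub* in the queue of its root, in place of the cut edge. Gluing them back gives $A\cdot B$. The truncation $A|_r$ consists of the stub and the first $r$ generations of edges. Define the edge measure by
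$$P(g,h)=\mathbb E_\nu\sum_{v\sim o}g(A)h(B),$$
where $o$ is the root and $(A,B)$ comes from cutting $(o,v)$. We require $P$ to be symmetric. This is unimodularity, which holds for every local limit of finite graphs [1].

Let $\xi_\nu(T)$ be the number of components isomorphic to $T$ per server, and let $p(T)=|\mathrm{Aut}\,T|\,\xi_\nu(T)$. For a finite half-tree $A$ put $\chi_A=|\mathrm{Aut}\,A|\,1_A$. Counting directed edges gives
$$P(\chi_A,\chi_B)=p(A\cdot B).\tag{1}$$

Fix $k\ge1$, and let $i=\lceil (k-1)/2\rceil$ and $j=\lfloor (k-1)/2\rfloor$. We call $\nu$ *$k$-Markov* if, under $P$, **$A$ and $B$ are conditionally independent given $A|_i$ and $B|_j$.**

A *center* is a server if $k$ is odd, and the midpoint of an edge if $k$ is even. Its *view* is the subtree within distance $(k+1)/2$ of it. A *level-$k$ fixed point* is a $k$-Markov law with the following two properties.

- The size of each ball around the root has finite moments of all orders.
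- Centers with any given view appear and disappear at the same rate per server. Here edges are deleted at their service rates, and each server gains at rate $a$ an edge to the root of an independent tree with law $\nu$.

For $k=1$ the view is a queue length and the two sides of a job are independent. This is the mean field approximation of [7]. For $k=2$ the view gives the queue lengths and positions at both ends of a job, and the far side depends only on the length and position at the near side. This is their pair approximation. Level 3 tracks a server together with the queues of all its neighbors. The hierarchy follows the idea of local structure theory [8]. For PS and odd $k$, its laws are the unimodular Galton–Watson trees of [4].

### 2.3 Properties of $k$-Markov laws

**Lemma 1.** *Let $\nu$ be $k$-Markov.*

*(a) If two pendant edges $e,e'$ of a finite tree $T$ are attached to servers at distance at least $k$, then $p(T)\,p(T-e-e')=p(T-e)\,p(T-e')$. Here a pendant edge is removed together with its leaf.*

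*(b) Reveal the ball of radius $j+1$ around the root. Then visit the edges directed away from the root in breadth-first order, and reveal $B|_{j+1}$ at each. Given the past, each step has law $P(B|_{j+1}\in\cdot\mid A|_i,B|_j)$.*

*(c) $A$ and $B$ are conditionally independent given $B|_k$, and also given $A|_k$.*

*Proof.* (a) As $i+j+1=k$, the path between the two servers can be cut so that removing $e$ and $e'$ changes neither $A|_i$ nor $B|_j$. Apply (1) and conditional independence.

(b) Since $i\le j+1$, both $A|_i$ and $B|_j$ are known when $(u,v)$ is visited, and nothing else is known about $B$. Unimodularity lets us move the root to $u$ and keep the old root as a point of $A$. The claim is then the $k$-Markov property.

(c) Explore $B$ as in (b), starting from $A$ and $B|_k$. Every visited edge has its tail at depth at least $k-j-1=i$ in $B$, so no step depends on $A$. The second claim follows by symmetry. ∎

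## 3 No level is exact

A sequence of random graphs *converges locally in probability* to $\nu$ if the fraction of servers with any given ball tends in probability to the $\nu$-probability of that ball.

**Theorem 1.** *Consider PS, FCFS, LCFS or LPS($K$), any $0<\lambda<1$ and any $k\ge1$. No sequence of stationary graphs with $n\to\infty$ converges locally in probability to a $k$-Markov law.*

For the rest of this section, suppose that such a limit $\nu$ exists.

### 3.1 Balance equations

Let $\mu$ be the law of the half-tree obtained by adding a stub, as the youngest edge, at the root of a tree with law $\nu$. Let $Q$ be the generator of the following dynamics on half-trees.

- Each edge other than the stub is deleted at its service rate, and the part containing the root is kept.
- Each server gains at rate $a$ an edge to an independent half-tree with law $\mu$.
- The process is killed at the rate at which the root serves the stub.

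We need a class of test functions. For PS, a *tame* function is a finite linear combination of the $1_A$.

For $K<\infty$ and $J>K$, the *$J$-probe* of a half-tree reads the first $J$ entries of the root's queue, follows these edges, and continues in this way for $J$ generations. Entries are read oldest first, except under LCFS, where they are read youngest first. A function is *tame* if, for some $J$, it depends only on the $J$-probe and vanishes when the root holds $J$ or more replicas.

Tame functions are bounded and include the $1_A$. For $K<\infty$ they are preserved by $Q$. Indeed, only arrivals at probed servers and deletions of probed edges change the $J$-probe, and the $(J+1)$-probe determines their rates and effects.

**Lemma 2.** *For tame $g$ and $h$,*
$$P(Qg,h)+P(g,Qh)+a\,\mu(g)\mu(h)=0.\tag{2}$$
*For every finite tree $T\neq\bullet$,*
$$(1+a)(|T|+1)\,p(T)=a\sum_{e\text{ last}}p(T'_e)p(T''_e)+R(T),\tag{3}$$
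*where $R(T)/|\mathrm{Aut}\,T|$ is the rate per server at which $T$ splits off from larger components. Moreover, $p(T)>0$ for all finite $T$.*

*Proof.* Consider $n^{-1}\sum g(A)h(B)$ over the directed edges of the finite graph, with cycles unfolded to define $A$ and $B$. Its mean drift is zero. Only edges whose two servers have bounded queues contribute to the drift, and each contributes a bounded amount. The drift is therefore an average of bounded local functions of one server (completions) or two servers (arrivals).

Two random servers have asymptotically disjoint and independent neighborhoods with law $\nu$, so bounded convergence gives (2). The same argument applied to the number of components isomorphic to $T$ gives (3).

Finally, jobs arrive and leave at the same rate, so $p(\bullet)=1-\lambda$. Positivity follows from (3) by induction. ∎

**Lemma 3.** *If $g$ is tame and the signed measure $P(g,\cdot)$ is zero, then $\mu(g)=0$. If $K<\infty$, then also $\mu(Q^mg)=0$ for all $m$.*

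*Proof.* Take $h=g$ in (2). The first two terms vanish, so $\mu(g)^2=0$. Now (2) gives $P(Qg,h)=0$ for every tame $h$. When $K<\infty$, both $Qg$ and $Q^2g$ are tame, so the argument applies to $Qg$ and can be iterated. ∎

### 3.2 Processor Sharing

Write $T+v$ for $T$ with a pendant edge added at $v$, and $T_u$ for $T$ with a stub at $u$. Then $\mu(\chi_{T_u})=p(T)$.

If a tame $g$ has $P(g,1_B)=0$ for all finite $B$, then $P(g,\cdot)=0$. This follows from Lemma 1(c), because given $B|_k$ the event $B=B|_k$ has positive probability.

Put $\rho(T,v)=p(T+v)/p(T)$. Say that $\rho$ has *range $r$* if it never changes when a pendant edge is attached at distance at least $r$ from $v$. By Lemma 1(a), it has range $k$.

Suppose that it has range $r\ge1$, and let $u$ be at distance $r-1$ from $v$. For every finite $B$ we have $\rho(T_u\cdot B,v)=\rho(T+u,v)$. By (1), the function
$$g=\chi_{(T+v)_u}-\rho(T+u,v)\,\chi_{T_u}$$
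therefore satisfies $P(g,\cdot)=0$. Lemma 3 gives $\mu(g)=0$, which says that $\rho(T,v)=\rho(T+u,v)$. So $\rho$ has range $r-1$.

By descent, $\rho$ is constant and $p(T)=(1-\lambda)\rho^{|T|}$. Consequently $P(\chi_{T_u},\cdot)=p(T)\kappa$ for one finite measure $\kappa\ne0$, which depends on neither $T$ nor $u$. Let $\deg B$ be the queue length at the root of $B$, including the stub. Then
$$\frac{R(T)}{p(T)}=\sum_{u\in T}\int\Big(\frac1{\deg u+1}+\frac1{\deg B}\Big)\kappa(dB).$$
By (3), the sum $\sum_u1/(\deg u+1)$ must depend only on $|T|$. But it equals $5/3$ for the path with three edges and $7/4$ for the star with three edges. This proves Theorem 1 for PS.

### 3.3 FCFS, LPS and LCFS

Let $K<\infty$. The half-tree $A_m$ consists of a path $v_0,\dots,v_m$, with the stub at $v_0$ and $K-1$ pendant edges at each $v_l$. For $l<m$, the edge $v_lv_{l+1}$ is the $(K+1)$-st oldest at $v_l$.

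The half-trees $A_k$ and $A_{k+1}$ have the same truncation at depth $k$. By Lemma 1(c) and positivity, $g=1_{A_k}-c1_{A_{k+1}}$ satisfies $P(g,\cdot)=0$ for some $c$. Hence $\mu(Q^kg)=0$ by Lemma 3. We show that this is false.

Let $\ell(A)$ be the greatest length of a path from the root in which each edge is recorded as younger than the preceding one, starting with the stub. A deletion cannot increase $\ell$. An arrival increases it by at most one, since no edge is younger than the new one. Also, $\ell=0$ almost surely under $\mu$, while $\ell(A_m)=m$.

By induction, $Q^l1_{A_m}$ vanishes on $\{\ell<m-l\}$. On $\{\ell=m-l\}$ it contains only the nonnegative terms that come from $l$ successive arrivals. An arrival turns $A_l$ into $A_{l+1}$ at rate at least $a\mu(A_0)>0$. Therefore
$$\mu(Q^k1_{A_{k+1}})=0,\qquad \mu(Q^k1_{A_k})\ge a^k\mu(A_0)^{k+1}>0.$$
This contradiction completes the proof of Theorem 1. ∎

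## 4 Fixed point analysis in light traffic

Put $N=k+2$. Let $z_1<z_2<\cdots$ be the positive zeros of the Bessel function $J_0$, and let
$$w_m=\sum_{l\ge1}(2/z_l)^{2m+2}.$$
From now on, implied constants and the meaning of "small $\lambda$" depend only on $k$ and the discipline.

**Theorem 2.** *Let $k\ge1$ and let $\lambda$ be small. For every $n\ge2$ and every level-$k$ fixed point $\nu$,*
$$\bar q_n-\bar q_\nu=\gamma_k\lambda^{k+2}+O(\lambda^{k+3}+1/n),$$
*where*
$$\gamma_k=\begin{cases}\dfrac{2^N}{N!}\Big(w_N-\dfrac{w_{N-1}^2}{w_{N-2}}\Big)&\text{for PS and for LPS}(K),\ K\ge2,\\[3mm]
\dfrac{2^N\big(\frac1{N+1}\binom{2N}{N}-2N-2\big)}{N^2\,N!\,(N+1)!}&\text{for FCFS},\\[3mm]
\dfrac{2^{N+1}\big(\binom{2N-2}{N-1}-N-1\big)}{N(N-1)\,N!\,(N+1)!}&\text{for LCFS}.\end{cases}$$
*All these constants are positive, except that $\gamma_1<0$ for FCFS.*

The proof occupies this section and the next. Among trees with at most $N$ edges, the approximation gets the balance equation right for all except the paths with $N$ edges. We compute its error on these paths and then the effect of this error on the mean.

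### 4.1 The finite system

Let $\mathcal T$ be the finite set of trees with between 1 and $N$ edges. We treat densities $\xi$ on $\mathcal T$ as row vectors and functions $f$ as column vectors. Set $f=0$ outside $\mathcal T$, and put $\xi(\bullet)=1-\sum_{T\in\mathcal T}(|T|+1)\xi(T)$.

For $T'\ne T$, let $L(T,T')$ be the rate at which completions in $T$ produce components $T'$. Put $L(T,T)=-(|T|+1)$. The matrix $L$ is triangular with negative diagonal. Define $F(\xi)=\xi L+a\Gamma(\xi)$, where
$$\Gamma(\xi)f=\frac12\sum_{T,T'\in\mathcal T\cup\{\bullet\}}\xi(T)\xi(T')\sum_{u\in T,\,v\in T'}f(T\cup T'\cup uv)-\sum_{T\in\mathcal T}(|T|+1)\xi(T)f(T).$$

By the implicit function theorem, $F$ has a zero $\xi^*$ that is analytic in $a$ and vanishes at $a=0$. Expanding $\xi^*=-a\Gamma(\xi^*)L^{-1}$ shows that its coefficient of $a^m$ is supported on trees with at most $m$ edges. It also gives
$$|\mathrm{Aut}\,T|\,\xi^*(T)=w(T)a^{|T|}+O(a^{|T|+1}),\qquad (|T|+1)w(T)=\sum_{e\text{ last}}w(T'_e)w(T''_e),\tag{4}$$
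with $w(\bullet)=1$. Without orders, this is the recursion of balanced fairness [3].

**Lemma 4.** *For small $\lambda$, $\ \bar q_n=2\sum_{T\in\mathcal T}|T|\,\xi^*(T)+O(\eta)$, where $\eta=a^{N+1}+1/n$.*

*Proof.* Take $a\le1/4$. Each queue is dominated by an M/M/1 queue of load $a$, so the system is stable.

Fix $m$ pairs of servers, with repetition allowed. By the Mecke formula [13, Theorem 4.4], the expected number of $m$-tuples of distinct jobs present on these pairs is
$$(a/n)^m\int_{[0,\infty)^m}\Pr(\text{jobs added at times }-t_1,\dots,-t_m\text{ are all present at time }0)\,dt_1\cdots dt_m.$$
Let $t=\max t_l$ and take a server of the oldest added job. Let $Z$ be its queue length just before $-t$. Let $I$ and $Y$ be its numbers of ordinary arrivals and potential completions in $[-t,0]$. The event above implies $Z+m+I-Y\ge0$. Its probability is thus at most $\mathbb E\,2^{Z+m+I-Y}\le2^{m+1}e^{-t/4}$, and the integral is bounded in terms of $m$.

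It follows that the expected number of connected subgraphs with $N+1$ edges is $O(na^{N+1})$. The expected number with at most $N$ edges and a cycle is $O(1)$. So on average only $O(n\eta)$ servers and edges lie in components outside $\mathcal T\cup\{\bullet\}$.

Let $X$ be the random vector of component densities on $\mathcal T$. Its drift differs from $F(X)$ by $O(\eta)$ in mean absolute value. Its jumps have size $O(1/n)$ and total rate $O(n)$.

As $L$ has negative eigenvalues, there is a positive definite quadratic form $\Psi$ whose derivative along $\dot\xi=\xi L$ is $-\|\xi\|^2$. The mean drift of $\Psi(X-\xi^*)$ is zero and $\Gamma$ is Lipschitz on bounded sets. Hence
$$(1-O(a))\,\mathbb E\|X-\xi^*\|^2=O(\eta).$$
Since $F$ is quadratic and $\mathbb EF(X)=O(\eta)$, we get $(\mathbb EX-\xi^*)(L+O(a))=O(\eta)$. So $\mathbb EX=\xi^*+O(\eta)$, which proves the lemma. ∎

### 4.2 The approximation

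Call a tree *short* if its diameter is at most $k+1$. The only trees in $\mathcal T$ that are not short are the paths with $N$ edges. Let $f_S(T)$ be the number of subtrees of $T$ isomorphic to $S$. By triangularity, the $f_S$ with $S\in\mathcal T$ form a basis of the functions on $\mathcal T$.

**Lemma 5.** *Let $\nu$ be a level-$k$ fixed point and let $\lambda$ be small. Then:*

*(a) The tree has at least $m$ edges with probability $O(a^m)$, for $m\le N+1$.*

*(b) $F(\xi_\nu)f_S=O(a^{N+1})$ for every short $S\in\mathcal T$.*

*(c) $\bar q_\nu=2\sum_{T\in\mathcal T}|T|\,\xi_\nu(T)+O(a^{N+1})$.*

*Proof.* Assign each copy of a short tree to the midpoint of its longest paths, if that point is a center. Otherwise the copy has diameter at most $k$, and we share it equally among the centers adjacent to that point. In both cases it lies in the views of the centers that receive it. As moments are finite, copies of each short tree are therefore created and destroyed at equal rates.

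(a) Let $t_m$ be the number of short subtrees with $m$ edges per server, so that $t_0=1$. Their rate of creation, and hence of destruction, is
$$d_m=O(a)\sum_{l+l'=m-1}t_lt_{l'}.$$
In each such subtree select a server that is not one of its leaves, or either server if $m=1$. This server completes a job at rate 1. The job either belongs to the subtree or extends it to a short subtree with $m+1$ edges. Thus $t_m\le d_m+d_{m+1}$. Moving the term $O(a)t_m$ to the left gives, by induction, $t_m=O(a^m)$ for $m\le N+1$.

Next let $S\in\mathcal T$ have diameter at most $k$. Each copy of $S$ is destroyed at rate at most $|S|+1$, and copies are created by the arrival of a last edge. By induction there are $\Omega(a^{|S|})$ copies per server. A copy that is not a whole component extends to a short subtree with one more edge. Hence $\xi_\nu(S)=\Omega(a^{|S|})$.

Now use the exploration of Lemma 1(b). The initial ball is short, so it has at least $r$ edges with probability $O(a^r)$ for $r\le N+1$. Each later step conditions on a tree $S=A|_i\cdot B|_j$ of diameter at most $k$ and extends it to a short tree. For $|S|+r\le N+1$, the step adds at least $r$ edges with probability $O(t_{|S|+r})/\xi_\nu(S)=O(a^r)$. Within $N$ steps, the exploration ends or has found more than $N$ edges. This proves (a).

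(b) Count only the copies of $S$ assigned to centers whose view has at most $N$ edges. This count has zero drift and equals $f_S$ on $\mathcal T$. One transition changes it by $O(1)$, because the centers concerned are joined to the changed edge by paths of bounded length and bounded degrees. By (a), transitions that involve or produce a component with more than $N$ edges have rate $O(a^{N+1})$ per server. The other transitions contribute $F(\xi_\nu)f_S+O(a^{N+1})$.

(c) Stars are short. So components with more than $N$ edges contribute at most $O(a^{N+1})+(N+1)t_{N+1}=O(a^{N+1})$ to the mean degree. ∎

### 4.3 The error formula

Put $\Delta=\xi^*-\xi_\nu$. For short $S$, Lemma 5(b) gives
$$\Delta Lf_S=O(a\|\Delta\|+a^{N+1}).$$
For a path $S$ with $N$ edges, $\Delta Lf_S=-(N+1)\Delta(S)=O(a^N)$. The $Lf_S$ form a basis, so $\|\Delta\|=O(a^N)$.

In particular, $p(T)=w(T)a^{|T|}(1+O(a))$ when $|T|<N$. The end edges $e,e'$ of a path $S$ with $N$ edges are attached at distance $k$. Lemma 1(a) therefore gives
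$$|\mathrm{Aut}\,S|\,\Delta(S)=\delta(S)a^N+O(a^{N+1}),\qquad \delta(S)=w(S)-\frac{w(S-e)\,w(S-e')}{w(S-e-e')}.$$

Let $U(T)$ be the expected sum of the remaining response times of the jobs in $T$ when there are no arrivals. Then $LU(T)=-|T|$. Expand $U=\sum_S\hat U(S)f_S$. We obtain
$$\sum_T|T|\Delta(T)=-\Delta LU=(N+1)\sum_{S\text{ path},\,|S|=N}\Delta(S)\hat U(S)+O(a^{N+1}).$$
A path has $2/|\mathrm{Aut}\,S|$ distinct readings from left to right. By Lemmas 4 and 5(c), the expansion in Theorem 2 holds with
$$\gamma_k=2^N(N+1)\sum_S\delta(S)\hat U(S),\tag{5}$$
where the sum is over paths with $N$ edges, read from left to right.

## 5 Influence of the service discipline

### 5.1 Response times on a path

Under FCFS or LCFS, each interior server of a path gives priority to its left edge ($\mathsf L$) or to its right edge ($\mathsf R$). A path with $m$ edges is thus a word of length $m-1$.

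Consider an edge preceded by a maximal run of $r$ letters $\mathsf L$ and followed by a maximal run of $s$ letters $\mathsf R$. Let $G_r(t)$ be the probability that its left server would not complete it by time $t$, ignoring its right server. The two sides use disjoint servers, so the edge has mean response time $\int_0^\infty G_rG_s$.

If $r\ge1$, the left server first waits for the preceding edge, whose survival function is $e^{-t}G_{r-1}(t)$. Hence
$$G_0(t)=e^{-t},\qquad G_r(t)=e^{-t}\Big(1+\int_0^tG_{r-1}\Big).$$
The solution is $G_r=D_0+\dots+D_r$, with $D_l(t)=e^{-t}(1-e^{-t})^l/l!$. Expanding the products $G_rG_s$ over all edges gives one term for each subpath with a word of the form $\mathsf L^{r'}\mathsf R^{s'}$. So $\hat U$ vanishes on all other words, and for $r+s=N-1$,
$$\hat U(\mathsf L^r\mathsf R^s)=\int_0^\infty D_rD_s=\frac1{r!\,s!\,N(N+1)}.\tag{6}$$

### 5.2 PS and LPS

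For $K\ge2$, paths carry no orders and LPS($K$) acts on them as PS does. Without arrivals, a server on a path chooses between two jobs at most once. PS therefore amounts to choosing the letters by fair coins. Averaging (6) over the $2^{N-1}$ words gives $\hat U=1/(N+1)!$.

The Rayleigh sums $\sigma_m=\sum_lz_l^{-2m}$ satisfy $\sigma_1=1/4$ and $m\sigma_m=\sum_{l=1}^{m-1}\sigma_l\sigma_{m-l}$ for $m\ge2$ [11]. Comparing with (4), the path with $m$ edges has weight $4^{m+1}\sigma_{m+1}=w_m$. The first values are
$$w_0,\dots,w_5=1,\ \tfrac12,\ \tfrac13,\ \tfrac{11}{48},\ \tfrac{19}{120},\ \tfrac{473}{4320}.$$
Now (5) gives the stated constant. It is positive by the strict Cauchy–Schwarz inequality.

### 5.3 FCFS

A monotone path with $m$ edges has one last edge and weight $1/(m+1)!$. So, under FCFS as well as LCFS,
$$\delta(\mathsf L^{N-1})=\delta(\mathsf R^{N-1})=-\frac1{N\,(N+1)!}.\tag{7}$$
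Under FCFS, the only last edge of $\mathsf L^r\mathsf R^s$ lies between the two runs. Hence
$$w(\mathsf L^r\mathsf R^s)=\frac1{(r+s+2)(r+1)!(s+1)!},\qquad \delta(\mathsf L^r\mathsf R^s)=\frac1{N^2(N+1)(r+1)!(s+1)!},$$
where the second formula is for $r,s\ge1$ and $r+s=N-1$. Substituting into (5) gives
$$\gamma_k=\frac{2^N}{N^3\,N!\,(N+1)!}\Big(\sum_{r=1}^{N-2}\binom Nr\binom N{N-1-r}-2N^2\Big).$$
The sum equals $\frac N{N+1}\binom{2N}N-2N$, which yields the stated constant. The Catalan number $\frac1{N+1}\binom{2N}N$ is below $2N+2$ for $N=3$ and above it for $N\ge4$.

### 5.4 LCFS

Here the edge between the runs is the oldest, and the path grows outward from it. With the same conventions, (4) gives
$$w(\mathsf L^r\mathsf R^s)=\frac{\binom{r+s}r}{(r+s+2)!},\qquad \delta(\mathsf L^r\mathsf R^s)=\frac{2\binom{N-1}r}{N(N-1)(N+1)!}.$$
Together with (5)–(7), this yields
$$\gamma_k=\frac{2^{N+1}}{N(N-1)\,N!\,(N+1)!}\Big(\sum_{r=1}^{N-2}\binom{N-1}r^2-(N-1)\Big).$$
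The sum equals $\binom{2N-2}{N-1}-2$ and exceeds $N-1$. This completes the proof of Theorem 2. ∎

### 5.5 Comparison with simulation

| | PS, LPS($K\ge2$) | FCFS | LCFS |
|---|---|---|---|
| Mean field | $\lambda^3/108$ | $-\lambda^3/54$ | $\lambda^3/27$ |
| Pair | $\lambda^4/1920$ | $\lambda^4/720$ | $\lambda^4/72$ |
| Level 3 | $23\lambda^5/891000$ | $\lambda^5/2250$ | $8\lambda^5/3375$ |

*Table 1. Leading term of the true mean queue length minus its approximation.*

At $\lambda=0.5$, the simulated means in [7] exceed the pair approximation by about $3\cdot10^{-5}$ for PS, $2.5\cdot10^{-4}$ for FCFS and $2.4\cdot10^{-3}$ for LCFS. Although this load is not small, the leading terms have the same signs and ordering, and are within a factor of three.

## 6 Triplet approximation

We use twice the variables of [7]. Thus $C_{xyz}=C_{zyx}$ counts, per server, the directed paths of three servers with queue lengths $x,y,z$. The variable $C_{11}$ counts directed edges between two queues of length one. The *size* of $C_{xyz}$ is $x+y+z-2$, and that of $C_{11}$ is 1. Let $\Sigma_s$ be the sum of the variables of size $s$. A nonnegative state is *near the empty state* if $\sum_s3^s\Sigma_s\le1$.

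**Theorem 3.** *Consider PS with small $\lambda$. Let $\bar q_{\rm tri}$ be the mean queue length at any fixed point of the triplet equations of [7] near the empty state. Then*
$$\bar q_n-\bar q_{\rm tri}=-\frac{158}{111375}\lambda^5+O(\lambda^6+1/n).$$

The proof is in Appendix A. The triplet approximation thus gains one power of $\lambda$ over the pair approximation, and it overestimates the mean. Level 3 reduces its leading error by a further factor of $1264/23\approx55$.

## 7 Conclusions and future work

For two exponential replicas, no finite level describes the limiting graph exactly, at any load. In light traffic each level gains exactly one power of the load in the mean queue length.

Theorem 1 concerns the joint law of the queues. It does not exclude that the mean alone happens to be correct at some load outside light traffic. Our remainders are not uniform in $k$, so convergence of the hierarchy at a fixed load is not established. These questions, the existence and uniqueness of fixed points, and the case of more than two replicas are left for future work.

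## Appendix A: Proof of Theorem 3

### A.1 The equations

Put $\Pi_{x,y}=\sum_zC_{xyz}/(y-1)$ for $y\ge2$, together with $\Pi_{x,1}=\Pi_{1,x}$ and $\Pi_{1,1}=C_{11}$. The queue length distribution is $q(y)=\sum_x\Pi_{x,y}/y$ for $y\geq1$, with $q(0)=1-\sum_{y\ge1}q(y)$. Variables with impossible indices are zero. The fixed point equations of [7, Section 4.3] are
$$0=aq(0)^2-(2+2a)C_{11}+\sum_x(1+2/x)C_{12x},\tag{8}$$
$$\begin{aligned}0={}&a\big[q(x-1)\Pi_{z,y-1}+q(z-1)\Pi_{x,y-1}+C_{x-1,y,z}+C_{x,y-1,z}+C_{x,y,z-1}-3C_{xyz}\big]\\
&-3C_{xyz}+\tfrac x{x+1}C_{x+1,y,z}+\tfrac{y-1}{y+1}C_{x,y+1,z}+\tfrac z{z+1}C_{x,y,z+1}\\
&-H_{xyz}-H_{zyx}-M_{xyz}+H_{x+1,y,z}+H_{z+1,y,x}+M_{x,y+1,z}.\end{aligned}\tag{9}$$
Here $H$ and $M$ are the cancellation flows caused by outside servers, at an end server and at the middle server. They are closed by
$$H_{xyz}=(x-1)C_{xyz}\frac{\sum_vC_{yxv}/v}{\sum_vC_{yxv}},\qquad M_{xyz}=(y-2)C_{xyz}\frac{\sum_v(C_{xyv}+C_{vyz})/v}{\sum_v(C_{xyv}+C_{vyz})}.\tag{10}$$

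Take $\xi^*$ from Section 4.1 with $N=5$. Let $C^*,H^*,M^*$ be the exact counts and flows under these component densities. Since $F(\xi^*)=0$, they satisfy (8) and (9) up to $O(a^6)$.

### A.2 Orders of magnitude

Let $W_0=1$ and $W_m=\sum_{s\ge m}2^s\Sigma_s$. Multiply (9) by $2^s$ and sum over sizes $s\ge m\ge2$. Its second line contributes at most $-\frac32W_m$, and its third line at most zero. Hence
$$W_m=O(a)\sum_{l+l'=m-1}W_lW_{l'}.$$
As $W_1\le1$, we get $W_2=O(a)$, and (8) gives $W_1=O(a)$. By induction, $W_m=O(a^m)$ for $m\le6$.

Also $q(0)\ge1/2$. The arrival terms then show, by induction, that each variable of size $s\le5$ is $\Omega(a^s)$. For these sizes, the fractions in (10) are therefore $1-O(a)$.

To leading order, (9) now says that $(s+1)C_{xyz}$ equals its first line. The same holds for $C^*$. Thus $C=C^*(1+O(a))$ for sizes up to 5. In particular, $\epsilon=C^*-C$ has total mass $O(a^6)$ on sizes 5 and above.

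### A.3 The error of the closure

Let $b_l$ be the weight $w$ of the three-edge star with $l$ legs extended by one edge. By (4), $b_0=1/4$, $b_1=7/40$ and $b_2=59/480$. Put
$$\alpha=a^5\Big(w_5-\frac{w_4^2}{w_3}\Big)=\frac{23}{7425}\lambda^5,\qquad \beta=a^5\Big(b_2-\frac{b_1^2}{b_0}\Big)=\frac{\lambda^5}{75}.$$
Let $h$ and $m$ be $H^*$ and $M^*$ minus the values of (10) at $C^*$. We claim that, up to $O(a^6)$, their only nonzero entries are
$$h_{221}=-h_{222}=\alpha/2,\qquad m_{131}=-m_{231}=-m_{132}=\beta/2.$$

For $h$, fix $x,y\ge2$. Let $D(v,z)$ be the density of directed paths of four servers with queue lengths $v,x,y,z$. Then $H^*_{xyz}=\sum_vD(v,z)/v$, and (10) replaces $D$ by the normalized product of its marginals. The difference has zero row and column sums, and its entries with $v,z\ge2$ are $O(a^{v+x+y+z-3})$. It is therefore $O(a^6)$ unless $x=y=2$ and $v,z\le2$. In that case it is $(-1)^{v+z}\alpha+O(a^6)$.

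For $m$, consider a server of degree 3 and call a neighbor *long* if it is not a leaf. To leading order, a given neighbor is long with probability $ab_1/b_0$, or $ab_2/b_1$ if another neighbor is long. A leaf serves the shared job at rate 1, and a long neighbor at rate $1/2$ to leading order.

For $(2,3,1)$, the closure ignores the long neighbor to leading order. This gives the error
$$-\tfrac12a^5b_1\Big(\frac{b_2}{b_1}-\frac{b_1}{b_0}\Big)=-\beta/2.$$
For $(1,3,1)$, it conditions on one leaf only. It thus averages in the case where the other end is long, which gives $+\beta/2$. The same computation gives $O(a^6)$ for $(1,4,1)$, and larger sizes are $O(a^6)$ by A.2.

### A.4 Solving for the error

Linearize (10) between $C$ and $C^*$. Up to $O(a\|\epsilon\|+a^6)$,
$$H^*_{xyz}-H_{xyz}=h_{xyz}+(x-1)\epsilon_{xyz}-1_{z=1}(y-1)\sum_{v\ge2}(1-\tfrac1v)\epsilon_{yxv},$$
$$M^*_{xyz}-M_{xyz}=m_{xyz}+(y-2)\Big[\epsilon_{xyz}-1_{x=z=1}\sum_{v\ge2}(1-\tfrac1v)\epsilon_{1yv}\Big].$$
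Subtract (8) and (9) from their exact versions and proceed by decreasing size. With the same remainder, we find $\epsilon_{321}=\epsilon_{141}=0$ and
$$\begin{aligned}
&5\epsilon_{222}=\alpha,\qquad 5\epsilon_{231}=\beta/2,\qquad 4\epsilon_{131}=\tfrac72\epsilon_{231}-\beta/2,\\
&4\epsilon_{221}=2\epsilon_{222}+\tfrac43\epsilon_{231}-\alpha-\beta/2,\\
&3\epsilon_{121}=3\epsilon_{221}+\tfrac43\epsilon_{131}-\epsilon_{222}-\tfrac12\epsilon_{231}+\alpha+\beta/2,\\
&\epsilon_{11}=\tfrac32\epsilon_{121}+\epsilon_{221}.
\end{aligned}$$
This system is triangular. So $\|\epsilon\|=O(a^5)$ and all remainders are $O(a^6)$. Its solution has
$$\epsilon_{131}=-\frac{3\beta}{80},\qquad \epsilon_{221}=-\frac{18\alpha+11\beta}{120},\qquad \epsilon_{121}=\frac{14\alpha+5\beta}{120},\qquad \epsilon_{11}=\frac{6\alpha-7\beta}{240}.$$
Up to $O(a^6)$, the error in $\sum_yyq(y)$ is
$$\epsilon_{11}+2\epsilon_{121}+3\epsilon_{221}+\epsilon_{222}+\epsilon_{131}+\tfrac32\epsilon_{231}=\frac{\alpha-13\beta}{120}=-\frac{158}{111375}\lambda^5.$$
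The term $\alpha/120$ is the error of level 3, and the term in $\beta$ is the cost of the averaging rule. Lemma 4 completes the proof. ∎
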